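\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\I}{\mathbb I}
\newcommand{\F}{\mathcal F}
\newcommand{\En}{\mathcal E}
\newcommand{\Bad}{\mathcal B}
\newcommand{\Ob}{\mathcal O}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hA}{\widehat A}
\newcommand{\hC}{\widehat C}
\newcommand{\tW}{\widetilde W}

\begin{document}

\title{\bf The price of an energy bound in partially observed stochastic linear quadratic problems}
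\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study a time-invariant stochastic linear quadratic problem in which the state is partially observed and the control enters the diffusion term. Sun, Wen, Xiong and Xu obtain near optimal controls by imposing the almost sure bound $\int_0^T|u|^2dt\le N^2$ and letting $N\to\infty$. We ask how much this bound raises the optimal cost. Let $\rho(t)$ be the largest absolute real part of an eigenvalue of the closed-loop noise matrix of the fully observed problem, and suppose that $\sigma^2=\int_0^T\rho^2dt>0$. For every observable system the loss is at most $\exp\{-(1+o(1))(\log N)^2/(2\sigma^2)\}$. For generic data with no more controls than states, and every nonzero initial state, we prove the matching lower bound. In that case no control of bounded energy is optimal, and the exponent depends on neither the sensor nor the initial state.

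\section{Introduction}

Under complete information, the stochastic linear quadratic (LQ) problem is solved by a Riccati equation, whether or not the control enters the diffusion term (see Yong and Zhou \cite[Chapter 6]{YZ}). Under partial observation with additive noise, the same equation is combined with the Kalman filter; see Wonham \cite{Won} and Sun and Xiong \cite{SX}. The two features together are much harder. A control that multiplies the noise, as in the motor control models of Todorov \cite{Tod}, changes the accuracy of the filter, so estimation and control no longer separate. A related effect of control-dependent sensors is analyzed in \cite{Sat,May}.

For this problem, Sun, Wen, Xiong and Xu \cite{SWXX} restrict the controls to those whose energy $\int_0^T|u|^2dt$ is almost surely at most $N^2$. The restriction makes the Girsanov transformation available. The restricted value $V_N$ decreases to the original value $V$, so some level $N(\epsilon)$ yields an $\epsilon$-optimal control. Their argument gives no bound on $N(\epsilon)$, and it leaves open whether a finite level already gives $V_N=V$. These are the questions considered here.

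Three lines of earlier work are relevant. The first concerns constrained control, including finite fuel problems (Bene\v s, Shepp and Witsenhausen \cite{BSW}) and LQ problems with quadratic constraints in expectation (Lim and Zhou \cite{LZ}). There the state is observed, and the aim is to solve the problem for a given budget. The second approximates partially observed problems by discrete-time or finite models (Li, Tan and Tang \cite{LTT}; Demirci, Pradhan and Y\"uksel \cite{DPY}), and concerns the error of discretization. The third studies moments and large deviations of linear stochastic differential equations; see Arnold, Oeljeklaus and Pardoux \cite{AOP} and, for recent extensions, Baxendale \cite{Bax}. Lognormal growth is familiar for such equations, but there the dynamics is given. In our problem no optimal feedback is known, and we must treat all near optimal controls on events of very small probability. We know of no earlier rate for $V_N-V$.

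In this paper the coefficients are constant. Let $\Theta(t)$ be the optimal gain under complete information, and let $Cu\,dW$ be the noise term of the state equation. Our main result, Theorem \ref{main}, is
\begin{equation}\label{intro}
\lim_{N\to\infty}\frac{\log (V_N-V)}{(\log N)^2}=-\frac1{2\sigma^2},
\qquad
\sigma^2=\int_0^T\max_{\lambda\in\operatorname{spec}(C\Theta(t))}(\operatorname{Re}\lambda)^2\,dt .
\end{equation}
The upper bound needs only observability. The lower bound holds for every nonzero initial state when $\sigma>0$ and three further nondegeneracy conditions are met. All these conditions are generic if there are no more controls than states. Under them, the least sufficient level satisfies $\log N(\epsilon)\sim\sigma\sqrt{2\log(1/\epsilon)}$.

The proof has three parts. First, once the state is large, a near optimal control follows the full-information feedback with overwhelming probability. Second, a near optimal control must act from the start, and it then cannot keep the filter in a bounded set. Third, a large state can be driven along the most expanding direction of $C\Theta(t)$. We use several classical tools: the conditionally Gaussian filter \cite{LS}, the John--Nirenberg argument \cite{Kaz}, and invariant cones given by quadratic forms \cite{Woj}. We do not use the existence theorem or the maximum principle of \cite{SWXX}, and no infimum is assumed to be attained.

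Section \ref{s2} sets out the problem and the assumptions. Section \ref{s3} proves the tracking estimate. Section \ref{s4} determines the tail of the energy of near optimal controls and deduces \eqref{intro}. Section \ref{s5} discusses what remains open.

\section{Problem formulation}\label{s2}

We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, $\I$ for an identity matrix, and $|\cdot|$ for the Euclidean or Frobenius norm. On $[0,T]$, the state $X\in\R^n$ and the observation $Y\in\R^d$ satisfy
\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=(AX+Bu)\,dt+Cu\,dW, & X(0)&=x,\\
dY&=HX\,dt+d\tW, & Y(0)&=0,
\end{aligned}\right.
\end{equation}
where $u$ and $\tW$ take values in $\R^d$ and $W$ is scalar. The cost is
\begin{equation}\label{cost}
J(u)=\E\Big\{\int_0^T\big[\ip{GX}{X}+\ip{Ru}{u}\big]dt+\ip{G_1X(T)}{X(T)}\Big\}.
\end{equation}
The random variable in braces is called the realized cost. The following assumption is always in force.

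\medskip\noindent{\bf (A1)} {\em The coefficients are constant matrices, $G,G_1\in\mathbb S^n$ are positive semidefinite, and $R\in\mathbb S^d$ is positive definite.}

\begin{definition}\label{adm}
An admissible control consists of a space $(\Omega,\F,\FF,\PP)$ satisfying the usual conditions, a standard $\FF$-Brownian motion $(W,\tW)$, and $\FF$-progressive processes $(u,X,Y)$ satisfying \eqref{state}. We require that $\E\int_0^T|u|^2dt<\infty$ and that $u$ be progressive for the usual augmentation $\FF^Y$ of the filtration of $Y$.
\end{definition}

Put $\En(s,t)=\int_s^t|u|^2$ and
\[
V=\inf_uJ(u),\qquad V_N=\inf\{J(u):\ \En(0,T)\le N^2\ \text{a.s.}\}.
\]
These are the values of Problems (SLQ) and (O) of \cite{SWXX}, the latter with $K_c=N$. For $\epsilon\ge0$, an admissible control is {\em $\epsilon$-optimal} if $J(u)\le V+\epsilon$.

\medskip\noindent{\bf Problem (R).} Determine the rate at which $V_N-V$ tends to zero.

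\begin{remark}\rm
Definition 2.1 of \cite{SWXX} also asks that $\FF$ be generated by $(W,\tW)$. Our results hold for that class too, because every competitor constructed below inherits this property from the control it modifies.
\end{remark}

The answer involves the fully observed problem. By \cite[Chapter 6]{YZ}, the equation
\begin{equation}\label{ric}
\dot P+PA+A^\top P+G-PB(R+C^\top PC)^{-1}B^\top P=0,\qquad P(T)=G_1,
\end{equation}
has a solution $P\ge0$ on $[0,T]$. It is real analytic, since the equation is rational. Define
\[
\Theta=-(R+C^\top PC)^{-1}B^\top P,\qquad \hA=A+B\Theta,\qquad \hC=C\Theta,
\]
\[
\rho(t)=\max\{|\operatorname{Re}\lambda|:\lambda\in\operatorname{spec}\hC(t)\},\qquad
\sigma=\Big(\int_0^T\rho(t)^2dt\Big)^{1/2}.
\]
For an admissible control let $w=u-\Theta X$. Then
\begin{equation}\label{closed}
dX=(\hA X+Bw)\,dt+(\hC X+Cw)\,dW,
\end{equation}
and completing the square gives
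\begin{equation}\label{square}
J(u)=\ip{P(0)x}{x}+\E\int_0^T\ip{(R+C^\top PC)w}{w}\,dt .
\end{equation}
Let $\Phi_0$ solve $\dot\Phi_0=\hA\Phi_0$, $\Phi_0(0)=\I$, and set $D(t)=\Phi_0(t)^{-1}\hC(t)\Phi_0(t)$. The upper bound uses only the first of the next four assumptions.

\medskip\noindent{\bf (A2)} {\em The pair $(A,H)$ is observable.}

\smallskip\noindent{\bf (A3)} {\em The matrix $C$ is injective.}

\smallskip\noindent{\bf (A4)} {\em If $\dot z=Az$, $\dot p=-A^\top p-Gz$ and $B^\top p=0$ on an interval, then $z\equiv0$.}

\smallskip\noindent{\bf (A5)} {\em Every nonzero subspace of $\R^n$ that is invariant under all $D(t)$, $t\in[0,T]$, contains the ranges of all $D(t)$.}

\medskip
Assumption (A3) says that every input creates noise. Assumption (A4) says that no nonzero uncontrolled motion is an extremal. Assumption (A5) is a weak form of irreducibility of the closed loop.

\begin{proposition}\label{generic}
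{\rm (i)} If $d=1$, then (A4) implies (A5).

{\rm (ii)} If $d\le n$, there is a nonzero polynomial in the entries of $(A,B,C,H,G,G_1,R)$ such that (A2)--(A5) and $\sigma>0$ hold, for every $T$, whenever it does not vanish.
\end{proposition}

\begin{proof}
(i) Let $v\ne0$ belong to an invariant subspace. If $\Theta\Phi_0v\equiv0$, then by \eqref{ric} the functions $z=\Phi_0v$ and $p=Pz$ contradict (A4). So the analytic scalar function $\Theta\Phi_0v$ has finitely many zeros. Since $Dv=(\Theta\Phi_0v)\,\Phi_0^{-1}C$, the subspace contains $\Phi_0(t)^{-1}C$ for every $t$.

(ii) It suffices to deduce each property from the nonvanishing of a rational function of the data that is not identically zero. This is clear for (A2) and (A3). For $\sigma>0$, use $\tr\hC(T)$.

Assumption (A4) follows from Kalman's observability condition for the system $(z,p)$ with output $B^\top p$. That condition holds when $A$ is the upper shift, $G=\I$ and $B=(e_n,0,\dots,0)$. Indeed, if $z\not\equiv0$, then $z_1$ is a nonzero polynomial of some degree $k$, and $p_i$ has degree $k+i$. If $z\equiv0$, then $p_n\equiv0$ forces $p\equiv0$.

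Assumption (A5) holds if the $D(t)$ generate the full matrix algebra. By analyticity, this is equivalent to the same property for the matrices $\hC_k(T)$, where $\hC_0=\hC$ and $\hC_{k+1}=\frac{d}{dt}\hC_k+\hC_k\hA-\hA\hC_k$. These are rational in the data, so one example suffices. Take $A$ skew-symmetric and tridiagonal with superdiagonal entries $1$, and
\[
B=C=(e_1,0,\dots,0),\qquad R=\I,\qquad G_1=\I,\qquad G=\tfrac12e_1e_1^\top .
\]
Then $P\equiv\I$, $\hC=-\frac12e_1e_1^\top$, and $e_1$ is cyclic for both $\hA$ and $\hA^\top$. For $s,t$ in a short interval, $D(t)D(s)$ is a nonzero multiple of $e^{-t\hA}e_1e_1^\top e^{s\hA}$. These products span all $n\times n$ matrices.
\end{proof}

Below, $K$ denotes a positive constant that may change from line to line. It may depend on the data, including $x$ and $T$, and on parameters that have been fixed. It never depends on the control, on $\epsilon$, or on the levels $N$ and $L$, unless a subscript says so.

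\section{Tracking the full-information feedback}\label{s3}

The goal of this section is to show that $w$ is small relative to the energy spent, outside an event of extremely small probability. We begin with three standard facts.

First, the law of $Y$ is absolutely continuous with respect to Wiener measure \cite[Chapter 7]{LS}. Hence an $\FF^Y$-stopping time $\tau$ agrees a.s.\ with a predictable time of the uncompleted filtration of $Y$. We may therefore follow $u$ up to $\tau$ and then switch to zero, or to a sample-and-hold rule, without losing admissibility. We write $u^N$ for the control switched to zero when its energy reaches $N^2$. All stopping times take values in $[0,T]$, with $\inf\emptyset=T$.

Second, suppose that $u$ is $\FF$-progressive and $\En(0,T)\le N^2$, where $N\ge1$. Variation of constants and the exponential martingale inequality give
\begin{equation}\label{gauss}
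\PP\Big(\sup_{t\le T}|X(t)|\ge\lambda N\Big)\le Ke^{-\lambda^2/K},\qquad\lambda\ge0 .
\end{equation}
So Novikov's condition holds on short intervals \cite[Corollary 3.5.14]{KS}. For an admissible control of bounded energy, it follows that $(W,Y)$ is a Brownian motion under an equivalent measure $\QQ$, with
\begin{equation}\label{ref}
\frac{d\PP}{d\QQ}=Z=\exp\Big\{\int_0^T(HX)^\top dY-\frac12\int_0^T|HX|^2dt\Big\}.
\end{equation}

The third fact is that the filter is Gaussian.

\begin{lemma}\label{filter}
For an admissible control, let $m(0)=x$, $\Sigma(0)=0$ and
\begin{equation}\label{kal}
\begin{aligned}
dm&=(Am+Bu)\,dt+\Sigma H^\top d\nu,\qquad d\nu=dY-Hm\,dt,\\
\dot\Sigma&=A\Sigma+\Sigma A^\top+Cuu^\top C^\top-\Sigma H^\top H\Sigma .
\end{aligned}
\end{equation}
For each $\FF^Y$-stopping time $\tau$, the conditional law of $X(\tau)$ given $\F^Y_\tau$ is $\mathcal N(m(\tau),\Sigma(\tau))$. The process $\nu$ is an $\FF^Y$-Brownian motion.
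\end{lemma}

\begin{proof}
For bounded $u$ and deterministic times, this is \cite[Theorems 12.6 and 12.7]{LS}. If only the energy is bounded, use the controls $u1_{\{|u|\le j\}}$ under $\QQ$. Their states converge in $L^2$. Their densities \eqref{ref} have mean one and converge in probability, hence in $L^1(\QQ)$. The solutions of \eqref{kal}, read as equations driven by $Y$, converge in probability. Thus the identity
\[
\E^\QQ[Z\eta f(X(t))]=\E^\QQ\Big[Z\eta\int f\,d\mathcal N(m(t),\Sigma(t))\Big]
\]
passes to the limit, for bounded continuous $f$ and bounded $\F_t^Y$-measurable $\eta$. For general $u$, apply this to $u^N$ on $\{\En(0,t)<N^2\}$ and let $N\to\infty$. Stopping times are handled by approximation from above, since $X,m,\Sigma$ are continuous. The last assertion is the innovation theorem.
\end{proof}

We write $S(t)=|m(t)|^2+\tr\Sigma(t)=\E[|X(t)|^2\,|\,\F^Y_t]$. Taking traces in \eqref{kal} gives
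\begin{equation}\label{trace}
\frac{d}{dt}\tr\Sigma+|H\Sigma|^2=2\tr(A\Sigma)+|Cu|^2 .
\end{equation}

Next we construct a crude competitor, which alternates between observing and acting. Such schedules are familiar from act-and-wait control \cite{Ins}. We only need some power saving.

\begin{lemma}\label{restart}
Let (A2) hold. There is $\gamma\in(0,1)$ such that every $\epsilon$-optimal control and every $\FF^Y$-stopping time $\tau$ satisfy
\begin{equation}\label{rest}
\lambda_{\min}(R)\,\E\int_\tau^T|w|^2dt\le\epsilon+K\,\E\big[1_{\{\tau<T\}}(1+S(\tau))^{1-\gamma}\big].
\end{equation}
\end{lemma}

\begin{proof}
The Gramian $\Ob(s)=\int_0^se^{tA^\top}H^\top He^{tA}dt$ is analytic, and it is invertible for $s>0$. Hence $|\Ob(s)^{-1}|\le Ks^{-k}$ on $(0,1]$ for some integer $k\ge1$. Put
\[
\gamma=\frac1{2k+1},\qquad h=(1+S(\tau))^{-\gamma},\qquad t_i=\tau+ih,\qquad t_i'=t_i+h^2 .
\]
We define a control $u'$, with state $X'$ and observation $Y'$. Let $u'=u$ up to $\tau$. After $\tau$ and until $T$, let $u'=0$ on $(t_i,t_i']$ and $u'=\Theta(t)\xi_i$ on $(t_i',t_{i+1}]$, where
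\[
\xi_i=e^{h^2A}\Ob(h^2)^{-1}\int_{t_i}^{t_i'}e^{(t-t_i)A^\top}H^\top dY' .
\]
Given $\F_{t_i}$, the error $\xi_i-X'(t_i')$ is centered Gaussian with second moment at most $Kh^{-2k}$.

Let $\mu=|X(\tau)|^2+h^{-2k}$. Gronwall's inequality gives $\E[|X'(t)|^2+|u'(t)|^2\,|\,\F_\tau]\le K\mu$ for $t>\tau$. The intervals $(t_i,t_i']$ have total length at most $(T+1)h$. On $(t_i',t_{i+1}]$, the conditional second moment of $X'(t)-X'(t_i')$ is at most $Kh\mu$. Therefore
\[
\E\Big[\int_\tau^T|u'-\Theta X'|^2dt\,\Big|\,\F_\tau\Big]\le K1_{\{\tau<T\}}\big(h|X(\tau)|^2+h^{-2k}\big).
\]
Given $\F^Y_\tau$, the right side has mean at most $K1_{\{\tau<T\}}(1+S(\tau))^{1-\gamma}$. Now apply \eqref{square} to the inequality $J(u)\le J(u')+\epsilon$. The integrals over $[0,\tau]$ cancel, and \eqref{rest} follows.
\end{proof}

Since \eqref{rest} holds at all stopping times, it can be upgraded to an exponential estimate.

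\begin{proposition}\label{track}
Let (A2) hold. There are constants $\beta>0$ and $L_*$ with the following property. Each $\epsilon$-optimal control has an $\FF^Y$-stopping time $\tau^*$ with $\PP(\tau^*<T)\le\epsilon$ such that, for every $\FF^Y$-stopping time $\tau$ and every $L\ge L_*$,
\begin{equation}\label{tr}
\PP\Big(\tau^*=T,\ \int_\tau^T\frac{|w(t)|^2}{L+\En(\tau,t)}\,dt>L^{-\beta}\ \Big|\ \F^Y_\tau\Big)\le e^{-L^\beta}
\quad\text{on }\{S(\tau)\le L^{1+\beta}\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $a(t)=\E[|w(t)|^2\,|\,\F^Y_t]$, and let $U$ be the right-continuous version of $\E[\int_t^Ta\,|\,\F^Y_t]$. Choose $K_0$ with $\lambda_{\min}(R)K_0\ge K+1$, where $K$ is the constant in \eqref{rest}. Set
\[
\tau^*=\inf\{t:\ U(t)>K_0(1+S(t))^{1-\gamma}\}.
\]
On $\{\tau^*<T\}$ we have $U(\tau^*)\ge K_0(1+S(\tau^*))^{1-\gamma}$. Hence \eqref{rest} at $\tau^*$ gives $\PP(\tau^*<T)\le\epsilon$.

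Take $\beta=\gamma/10$. For the rest of the proof, we condition on $\F^Y_\tau$ and work on $\{S(\tau)\le L^{1+\beta}\}$. Define
\[
\zeta=\inf\{t\ge\tau:S(t)\ge L^{1+4\beta}\}\wedge(\tau^*\vee\tau),\qquad
\alpha=K_0(1+L^{1+4\beta})^{1-\gamma}.
\]
Every $\FF^Y$-stopping time $\tau'\in[\tau,\zeta]$ satisfies $\E[\int_{\tau'}^\zeta a\,|\,\F^Y_{\tau'}]\le\alpha$. Apply Markov's inequality at the successive times when $\int_\tau^\cdot a$ has increased by $2\alpha$. This gives
\begin{equation}\label{JN}
\PP\Big(\int_\tau^\zeta a\,dt\ge2j\alpha\Big)\le2^{-j},\qquad j=1,2,\dots
\end{equation}

Given $\F_t^Y$, the vector $w(t)$ is Gaussian with second moment $a(t)$. Where $a(t)>0$, diagonalizing its covariance gives $\E[e^{|w|^2/(4a)}\,|\,\F_t^Y]\le e^{1/2}$. Consequently
\[
\E\int_\tau^\zeta|w|^21_{\{|w|^2>L^{2\beta}a\}}dt\le K\alpha e^{-L^{2\beta}/8}.
\]
Combine this with \eqref{JN} for $j=\lceil L^{2\beta}\rceil$. Outside an event of probability $Ke^{-L^{2\beta}/K}$, we obtain
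\begin{equation}\label{one}
\int_\tau^\zeta|w|^2dt\le KL^{4\beta}\alpha+1\le KL^{1-2\beta}.
\end{equation}

Let $\tau_L=\inf\{t\ge\tau:\En(\tau,t)\ge L\}$. By \eqref{trace}, both $\tr\Sigma$ and $\int_\tau^\cdot|H\Sigma|^2$ are at most $KL^{1+\beta}$ on $[\tau,\tau_L]$. The latter is the quadratic variation of the martingale part of $m$. By the exponential martingale inequality and Gronwall's inequality, $S<L^{1+4\beta}$ on $[\tau,\tau_L]$ outside an event of probability $Ke^{-L^{3\beta}/K}$. So on $\{\tau^*=T\}$ we may replace $\zeta$ by $\tau_L$ in \eqref{one}.

Finally, use this estimate at all the levels $2^jL$, $j\ge0$. On $\{\tau^*=T\}$, outside an event of probability $\sum_jK\exp\{-(2^jL)^{2\beta}/K\}$, the integral in \eqref{tr} is at most
\[
\sum_{j\ge0}\frac{K(2^jL)^{1-2\beta}}{2^{j-1}L}\le KL^{-2\beta}.
\]
This proves \eqref{tr} for large $L$.
\end{proof}

\section{The energy of near optimal controls}\label{s4}

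We first bound the tail of $\En(0,T)$ from above. For the lower bound, we show that the filter reaches any fixed level, and then follow the growth of the state from there. The solution of Problem (R) comes last.

\subsection{An upper bound}

\begin{proposition}\label{upper}
Let (A2) hold and let $\sigma'>\sigma$. There is $N_0$ such that, for all $N\ge N_0$ and $\epsilon\ge0$, every $\epsilon$-optimal control satisfies
\[
\PP(\En(0,T)\ge N^2)\le\epsilon+\exp\Big\{-\frac{(\log N)^2}{2\sigma'^2}\Big\}.
\]
\end{proposition}

\begin{proof}
Fix $\delta\in(0,1)$. For each $t$, a rescaled real Jordan basis of $\hC(t)$ gives a matrix $Q\ge\I$ with
\[
|\ip{Qz}{\hC(t)z}|<(\rho(t)+\delta)\ip{Qz}{z},\qquad z\ne0 .
\]
This condition is open in $t$ and convex in $Q$. A partition of unity therefore gives a smooth $Q(t)\ge\I$ that satisfies it on $[0,T]$.

Let $L=N^\delta$ and $F(t)=L+\En(0,t)+\ip{Q(t)X(t)}{X(t)}$. By It\^o's formula and \eqref{closed},
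\[
\log F(T)\le\log F(0)+K\int_0^T\Big(1+\frac{|w|^2}F\Big)dt+M(T),
\qquad dM=\frac{2\ip{QX}{\hC X+Cw}}F\,dW .
\]
The integrand of $M$ is at most $2(\rho+\delta)+K|w|/\sqrt F$ in absolute value. By Proposition \ref{track} with $\tau=0$, for large $N$ we have $\int_0^T|w|^2/F\le L^{-\beta}$ outside an event of probability $\epsilon+e^{-L^\beta}$. If this bound holds and $\En(0,T)\ge N^2$, then for large $N$
\[
M(T)\ge y:=(2-\delta)\log N-K,\qquad \langle M\rangle(T)\le v:=4(\sigma+\delta\sqrt T+\delta)^2 .
\]
This event has probability at most $e^{-y^2/(2v)}$. Taking $\delta$ small proves the claim.
\end{proof}

The cost of $u^N$ after its switching time is at most $K$ times the squared norm of the state at that time. So \eqref{gauss} and H\"older's inequality give, for $\delta\in(0,1)$ and $N\ge1$,
\begin{equation}\label{stop}
J(u^N)\le J(u)+K_\delta N^2\,\PP(\En(0,T)\ge N^2)^{1-\delta}.
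\end{equation}

\subsection{Leaving bounded sets}

Proposition \ref{track} says nothing about states of moderate size. We must exclude that a near optimal control creates no noise for a while, or that it keeps the filter bounded.

\begin{lemma}\label{nowait}
Let (A2) and (A4) hold, and let $x\ne0$. For each $t_1\in(0,T)$ there is $c_0>0$ such that every $c_0$-optimal control satisfies $\PP(\En(0,t_1)\ge c_0)\ge c_0$.
\end{lemma}

\begin{proof}
Otherwise there are controls $u_j$ with $J(u_j)\to V$ whose energy on $[0,t_1]$ tends to zero in probability. By Proposition \ref{upper} and \eqref{stop}, $\limsup_jJ(u_j^N)<V+N^{-3}$ for every large $N$. Fix such an $N$. Then $e_j:=\E\int_0^{t_1}|u_j^N|^2dt\to0$.

{\em Step 1: removing the control on $[0,t_1]$.} Let $u_j'=u_j^N1_{(t_1,T]}$, and let $\Delta$ be the state of $u_j^N$ minus that of $u_j'$. By \eqref{gauss}, Girsanov's theorem gives a measure $\PP'$ under which $(W,\tW+\int H\Delta\,dt)$ is a Brownian motion. Under $\PP'$, the control $u_j'$ is admissible, and its observation is the same process as that of $u_j^N$.

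The relative entropy of $\PP$ with respect to $\PP'$ is $\frac12\E\int_0^T|H\Delta|^2dt\le Ke_j$. So their total variation distance tends to zero. By \eqref{gauss}, the realized cost of $u_j'$ has second moment at most $KN^4$ under both measures. Also $\E\sup|\Delta|^2\le Ke_j$. Hence $J(u_j')-J(u_j^N)\to0$. We have obtained an admissible $u$ with
\[
u=0\ \text{ on }[0,t_1],\qquad\En(0,T)\le N^2,\qquad J(u)\le V+N^{-3}.
\]
The variables $u,X,\tW$ and $Z$ are functions of $Y$ and the increments of $W$ after $t_1$. By \eqref{ref}, $W|_{[0,t_1]}$ is therefore independent of $(u,X,\tW)$ under $\PP$.

{\em Step 2: a direction of descent.} Let $z(t)=e^{tA}x$. For a deterministic $v\in L^2$ supported in $[0,t_1]$, let $\dot y=Ay+Bv$ and $y(0)=0$. Any solution of $\dot p=-A^\top p-Gz$ satisfies
\[
\int_0^{t_1}\ip{Gz}{y}\,dt+\ip{p(t_1)}{y(t_1)}=\int_0^{t_1}\ip{B^\top p}{v}\,dt .
\]
Suppose that the first integral vanished whenever $y(t_1)=0$. Then some choice of $p(t_1)$ would make the left side vanish for all $v$, contrary to (A4). So we can fix $v$, independently of $N$, with $y(t_1)=0$ and $\int_0^{t_1}\ip{Gz}{y}\,dt=-1$.

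{\em Step 3: improving $u$.} Put
\[
\xi(t)=\int_0^te^{(t-s)A}Cv\,dW,\qquad M=\int_0^T(H\xi)^\top d\tW,\qquad
\Lambda_\alpha=\exp\Big\{\alpha M-\frac{\alpha^2}2\int_0^T|H\xi|^2dt\Big\}.
\]
Under $\Lambda_\alpha\cdot\PP$, the pair $(W,\tW-\alpha\int H\xi\,dt)$ is a Brownian motion. The control $u+\alpha v$ is then admissible, with state $X+\alpha(y+\xi)$ and observation $Y+\alpha\int Hy\,dt$. Let $f(\alpha)$ be its cost.

Its realized cost is a quadratic polynomial in $\alpha$, whose coefficients have $L^2(\PP)$ norm at most $KN^2$. The process $\xi$ is Gaussian and independent of $\tW$. Hence $\Lambda_\alpha$ and its first two derivatives are dominated in $L^2(\PP)$ for $0\le\alpha\le\alpha_0$, with $\alpha_0>0$ and the bound independent of $N$. Thus $|f''|\le KN^2$ on $[0,\alpha_0]$.

The terms of $f'(0)$ that contain $\xi$ or $M$ change sign when $W|_{[0,t_1]}$ does. They vanish by the independence in Step 1. Since $X=z$ and $u=0$ on $[0,t_1]$, while $y=0$ afterwards, we get $f'(0)=-2$. Therefore
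\[
V\le f(\alpha)\le V+N^{-3}-2\alpha+KN^2\alpha^2 .
\]
This is false for $\alpha=1/(KN^2)$ and large $N$.
\end{proof}

\begin{lemma}\label{exit}
Let (A2)--(A4) hold, and let $x\ne0$. For $t_2\in(0,T)$ and $L>|x|^2$ there is $c>0$, depending on $t_2$ and $L$, such that every $c$-optimal control satisfies $\PP(\max_{t\le t_2}S(t)\ge L)\ge c$.
\end{lemma}

\begin{proof}
Let $t_1=t_2/2$, take $c_0$ from Lemma \ref{nowait}, and let $u$ be $c_0$-optimal. Put $\Omega'=\{\max_{t\le t_2}S(t)<L\}$. On $\Omega'$ we have $|H\Sigma|^2\le KL\tr\Sigma$ up to time $t_2$. So \eqref{trace} and (A3) give, on $\Omega'$,
\[
\En(0,t_2)\le K_L,\qquad \tr\Sigma(t_1)\ge\En(0,t_1)/K_L .
\]
By the first inequality, on $\Omega'$ the martingale
\[
M(t)=\int_{t_1}^tH\Sigma H^\top d\nu=H\Big(m(t)-m(t_1)-\int_{t_1}^t(Am+Bu)\,ds\Big),\qquad t\in[t_1,t_2],
\]
is bounded by a constant $K_L'$. Let $\Omega''=\{c_0/K_L\le\tr\Sigma(t_1)\le L\}\in\F^Y_{t_1}$. By the second inequality, either $1-\PP(\Omega')\ge c_0/2$, and we are done, or $\PP(\Omega'')\ge c_0/2$.

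Let $\Sigma^0$ solve the second equation of \eqref{kal} with $u=0$ and $\Sigma^0(t_1)=\Sigma_1:=\Sigma(t_1)$. The difference $\Sigma-\Sigma^0$ solves a Lyapunov equation with nonnegative forcing, so $\Sigma\ge\Sigma^0$. On $\Omega''$,
\[
\Sigma^0(t_1+s)=e^{sA}\Sigma_1^{1/2}\big(\I+\Sigma_1^{1/2}\Ob(s)\Sigma_1^{1/2}\big)^{-1}\Sigma_1^{1/2}e^{sA^\top}
\ge \frac{e^{sA}\Sigma_1e^{sA^\top}}{1+KL}.
\]
By (A2), $\int_{t_1}^{t_2}\tr(H\Sigma^0H^\top)\,dt$ is bounded below on $\Omega''$ by a positive constant. Hence there are an $\F^Y_{t_1}$-measurable index $i$ and a constant $c_1>0$ with
\[
\langle M_i\rangle(t_2)\ge\int_{t_1}^{t_2}(H\Sigma^0H^\top)_{ii}^2\,dt\ge c_1\quad\text{on }\Omega''.
\]
By the Dambis--Dubins--Schwarz theorem, $M_i$ is a time change of a Brownian motion independent of $\F^Y_{t_1}$, possibly on an extension of the space. This Brownian motion exceeds $K_L'$ before time $c_1$ with some probability $c_2>0$. If it does so on $\Omega''$, then $\Omega'$ fails. Thus $1-\PP(\Omega')\ge c_0c_2/2$.
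\end{proof}

\subsection{A lower bound}

Let $Q\in\mathbb S^n$, $r>0$ and $\varsigma\in\{-1,1\}$, and write $q(z)=\ip{Qz}{z}$. We call $(Q,r,\varsigma)$ {\em expanding at $t$} if $\Xi=\varsigma\hC(t)-r\I$ has an eigenvalue with positive real part and
\begin{equation}\label{cone}
Q\Xi+\Xi^\top Q>\I .
\end{equation}
This property is open in $t$.

If $\rho(t)>0$, such triples exist with $r$ arbitrarily close to $\rho(t)$. To see this, choose $\varsigma$ so that $\varsigma\hC(t)$ has an eigenvalue with real part $\rho(t)$. Choose $r<\rho(t)$ so that $\Xi$ has no eigenvalue on the imaginary axis. Let $\Pi_+$ and $\Pi_-$ be its unstable and stable projections. Then a large multiple of
\[
q(z)=\int_0^\infty\big(|e^{-s\Xi}\Pi_+z|^2-|e^{s\Xi}\Pi_-z|^2\big)ds
\]
satisfies \eqref{cone}.

In the next two lemmas, $u$ is any admissible control and $\tau$ is any $\FF^Y$-stopping time. The constants depend on neither. With $\beta$ as in Proposition \ref{track}, set
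\[
\Psi(t)=|X(t)|^2+\En(\tau,t)\quad(t\ge\tau),\qquad
\Bad_L=\Big\{\int_\tau^T\frac{|w(t)|^2}{L+\En(\tau,t)}\,dt>L^{-\beta}\Big\}.
\]
The first lemma moves a large state into the cone $\{q>0\}$.

\begin{lemma}\label{enter}
Let (A5) hold. Let $(Q,r,\varsigma)$ be expanding at $t$, and let $0\le\bar s<t$ and $\kappa_0>0$. For every sufficiently small $\kappa>0$, every sufficiently large $L$, and every $\FF$-stopping time $s$,
\[
\PP\big(\Bad_L\cup\{\Psi(t)\ge\kappa L,\ q(X(t))\ge\kappa\Psi(t)\}\,\big|\,\F_s\big)\ge\kappa
\]
on the event $\{\tau\le s\le\bar s,\ \Psi(s)\ge L,\ |X(s)|^2\ge\kappa_0\Psi(s)\}$.
\end{lemma}

\begin{proof}
Let $\Phi(\cdot,s)$ be the flow of \eqref{closed} with $w=0$. For the moment, fix a deterministic $s\le\bar s$ and a vector $z\ne0$. Let $\mathcal S$ be the support of the law of $\Phi(t,s)z$. We show that $q>0$ somewhere on $\mathcal S$.

With $z'=\Phi_0(s)^{-1}z$, we have the Wiener chaos expansion
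\[
\Phi(t,s)z=\Phi_0(t)\sum_{k\ge0}\int_{s<t_1<\dots<t_k<t}D(t_k)\cdots D(t_1)z'\,dW(t_1)\cdots dW(t_k).
\]
A vector orthogonal to $\mathcal S$ is therefore orthogonal to every $\Phi_0(t)D(t_k)\cdots D(t_1)z'$. By analyticity, this holds for all $t_1,\dots,t_k\in[0,T]$. The vectors $D(t_k)\cdots D(t_1)z'$, $k\ge0$, span a nonzero invariant subspace. So by (A5), the span of $\mathcal S$ contains the range of $\hC(t)$. That range contains the unstable subspace of $\Xi$. Hence some $y\in\mathcal S$ lies outside the stable subspace of $\Xi$. By \eqref{cone}, $\frac d{d\mu}q(e^{\mu\Xi}y)\ge|e^{\mu\Xi}y|^2$, so $q(e^{\varsigma\mu\hC(t)}y)>0$ for large $\mu$.

Moreover, $\mathcal S$ is invariant under $e^{\mu\hC(t)}$ for all $\mu\in\R$. Indeed, give $W$ the drift $\mu/h$ on $[t-h,t]$. This equivalent change of measure leaves $\mathcal S$ unchanged. As $h\to0$, the new law of $\Phi(t,s)z$ converges weakly to the image of the old law under $e^{\mu\hC(t)}$.

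We have proved that $\PP(q(\Phi(t,s)z)>0)>0$. By lower semicontinuity in $(s,z)$ and compactness, there is $\kappa_1>0$ with
\begin{equation}\label{lin}
\PP\Big(q(\Phi(t,s)z)>\kappa_1,\ \sup_{[s,t]}|\Phi(\cdot,s)z|<\kappa_1^{-1}\Big)\ge\kappa_1,
\qquad s\le\bar s,\ |z|=1 .
\end{equation}

Now let $s$ be a stopping time, and work on the event in the statement. Let $\bar w$ equal $w$ until $\int_s^\cdot|w|^2/(L+\En(\tau,\cdot))$ exceeds $L^{-\beta}$, and zero afterwards. Let $\bar X$ solve \eqref{closed} with $\bar w$ in place of $w$ and $\bar X(s)=X(s)$. Off $\Bad_L$ we have $(\bar X,\bar w)=(X,w)$. Since $|u|^2\le K|X|^2+2|w|^2$, for large $L$
\[
\int_s^t|\bar w|^2\le KL^{-\beta}\Big(\Psi(s)+\sup_{[s,t]}|\bar X|^2\Big).
\]
Together with the standard estimate for linear equations, this gives
\[
\E\Big[\sup_{[s,t]}|\bar X-\Phi(\cdot,s)X(s)|^2+\int_s^t|\bar w|^2\,\Big|\,\F_s\Big]\le KL^{-\beta}\Psi(s).
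\]
So for large $L$, with conditional probability at least $\kappa_1/2$, the quantity in brackets is at most $L^{-\beta/2}\Psi(s)$ and the event in \eqref{lin} holds for $z=X(s)/|X(s)|$. Off $\Bad_L$, this implies $q(X(t))\ge\frac12\kappa_0\kappa_1\Psi(s)$ and $\Psi(t)\le K\Psi(s)$. Since $\Psi\ge q(X)/|Q|$, the lemma follows.
\end{proof}

The second lemma makes the state grow inside the cone.

\begin{lemma}\label{grow}
Let $(Q,r,\varsigma)$ be expanding at every point of $[a,b]$. For every sufficiently small $\kappa>0$ there is $K_1$ with the following property. Let $a\le s<t\le b$ and $h=t-s$, and let $\theta,L$ satisfy $\theta h\ge K_1$ and $L^\beta\ge K_1\theta^2$. Then
\[
\PP\big(\Bad_L\cup\{\Psi(t)\ge Le^{2r\theta h-K_1},\ q(X(t))\ge\kappa\Psi(t)\}\,\big|\,\F_s\big)
\ge\tfrac12e^{-\theta^2h/2-2\theta\sqrt h}
\]
on the event $\{\tau\le s,\ \Psi(s)\ge L,\ q(X(s))\ge\kappa\Psi(s)\}$.
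\end{lemma}

\begin{proof}
Assume that $8\kappa\max|\hC|\le1$. Condition on $\F_s$, and let $\PP'$ be the measure under which $W'=W-\varsigma\theta(\cdot-s)$ has Brownian increments on $[s,t]$. Put $\phi=q(X)/\Psi$ and $\chi=|w|/\sqrt\Psi$. With $K_2$ to be chosen, let $\zeta$ be the first time after $s$, capped at $t$, at which
\[
\phi\le\kappa/2,\qquad\text{or}\qquad\Psi\le L/K_2,\qquad\text{or}\qquad
\int_s^\cdot\frac{|w|^2}{L+\En(\tau,\cdot)}>L^{-\beta}.
\]
On $[s,\zeta]$, It\^o's formula gives
\[
d\log q(X)=\theta b_1\,dt+dR_1,\qquad d\phi=\theta b_2\,dt+dR_2,
\]
where
\[
b_1=\frac{2\varsigma\ip{QX}{\hC X}}{q(X)},\qquad
b_2=\frac{2\varsigma\ip{QX}{\hC X}-2\varsigma\phi\ip{X}{\hC X}}\Psi ,
\]
\[
dR_i=O(1+\theta\chi+\chi^2)\,dt+O(1)\,dW'+O(\chi)\,dW'.
\]
The implied constants do not depend on $K_1$, $K_2$ or $\theta$. By \eqref{cone}, $2\varsigma\ip{QX}{\hC X}\ge2rq(X)+|X|^2$. Hence $b_1\ge2r$, and
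\[
b_2\ge\frac{|X|^2}{2\Psi}\ge\frac\kappa{4|Q|}=:2c\qquad\text{whenever }\phi\le2\kappa .
\]

By the definition of $\zeta$,
\[
\int_s^\zeta\chi^2\le(K_2+1)L^{-\beta}\le\frac{K_2+1}{K_1\theta^2}.
\]
Also $\theta\ge K_1/T$. So, for given $K_2$, the terms of $R_i$ that contain $\chi$ are uniformly small in probability when $K_1$ is large. Kolmogorov's continuity criterion applies to the other terms. Thus there is $K_3$, independent of $K_1$ and $K_2$, such that for large $K_1$ the event
\begin{equation}\label{hold}
|R_i(s_2)-R_i(s_1)|\le K_3(s_2-s_1)^{1/3}+\kappa/8\qquad(i=1,2,\ s\le s_1\le s_2\le\zeta)
\end{equation}
has $\PP'$-probability at least $3/4$. Choose $K_2=2|Q|\kappa^{-1}\exp(K_3T^{1/3}+\kappa)$, and then $K_1$ large.

Suppose that \eqref{hold} holds. The equation for $\log q(X)$ gives $\Psi\ge(2L/K_2)e^{2r\theta(\cdot-s)}$ on $[s,\zeta]$. Since $\theta$ is large, $K_3y^{1/3}\le c\theta y+\kappa/8$ for all $y\ge0$. So on any subinterval of $[s,\zeta]$ of length $y$ on which $\phi\le2\kappa$, the increment of $\phi$ is at least $c\theta y-\kappa/4$. In particular, $\phi\ge3\kappa/4$ on $[s,\zeta]$. The first two stopping conditions are therefore never met, and $\zeta=t$ off $\Bad_L$.

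In that case $\phi(t)\ge\kappa$. Indeed, if $\phi\ge2\kappa$ at some time, then $\phi(t)\ge7\kappa/4$. Otherwise $\phi(t)\ge3\kappa/4+cK_1$. So \eqref{hold} implies the event in the lemma. Finally,
\[
\frac{d\PP}{d\PP'}=\exp\big\{-\varsigma\theta(W'(t)-W'(s))-\theta^2h/2\big\},
\]
and $|W'(t)-W'(s)|\le2\sqrt h$ with $\PP'$-probability at least $3/4$. This gives the stated bound.
\end{proof}

We now chain these steps. At a moderate level $L$, the error $e^{-L^\beta}$ in \eqref{tr} is much larger than the probability we are aiming for. We therefore raise the level gradually, until this error is negligible, before using the optimal drift.

\begin{proposition}\label{lower}
Let (A2)--(A5) hold, let $x\ne0$, and let $0<\sigma'<\sigma$. There is $N_0$ such that, for all $N\ge N_0$ and $\epsilon\ge0$, every $\epsilon$-optimal control satisfies
\[
\epsilon+\PP(\En(0,T)>N^2)\ge\pi_N:=\exp\Big\{-\frac{(\log N)^2}{2\sigma'^2}\Big\}.
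\]
\end{proposition}

\begin{proof}
We may assume that $\epsilon\le\pi_N$. By continuity of $\rho$ and compactness, there are times $0<a_0<b_0<a_1<\dots<b_k<T$, triples $(Q_i,r_i,\varsigma_i)$ expanding on $[a_i,b_i]$, and $\delta>0$, such that
\[
\sigma_1^2:=\sum_{i=1}^kr_i^2(b_i-a_i)>(1+\delta)^2\sigma'^2 .
\]
The short interval $[a_0,b_0]$ is not counted in this sum. Let $q_i$ be the quadratic form of $Q_i$.

{\em Step 1: reaching a fixed level.} Choose $\kappa\in(0,1)$ so that Lemma \ref{enter} applies with $t=a_0$, $\bar s=a_0/2$ and $\kappa_0=1$, and Lemma \ref{grow} applies on $[a_0,b_0]$. Let $L_0=e^{\ell_0}$, where $\ell_0$ is a large constant that will be fixed independently of $N$. Put
\[
\tau=\inf\{t:S(t)\ge2L_0/\kappa\},\qquad\PP_0=\PP(\,\cdot\mid\tau\le a_0/2).
\]
By Lemma \ref{exit}, $\PP(\tau\le a_0/2)\ge c$ for large $N$, where $c>0$ depends on $\ell_0$. We may assume that $2L_0/\kappa\le L_0^{1+\beta}$. Proposition \ref{track} then gives
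\begin{equation}\label{bad}
\PP_0(\Bad_L)\le e^{-L^\beta}+\pi_N/c,\qquad L\ge L_0 .
\end{equation}
By Lemma \ref{filter} and the Paley--Zygmund inequality, $\PP_0(|X(\tau)|^2\ge L_0/\kappa)\ge1/12$.

Set $\ell_j=2^j\ell_0$, $s_j=b_0-2^{-j}(b_0-a_0)$, and
\[
\Omega_j=\{\Psi(s_j)\ge e^{\ell_j},\ q_0(X(s_j))\ge\kappa\Psi(s_j)\}.
\]
Lemma \ref{enter}, with $s=\tau$ and $L=L_0/\kappa$, gives $\PP_0(\Omega_0)\ge\kappa/12-e^{-L_0^\beta}-\pi_N/c$.

{\em Step 2: reaching the level $e^{\sqrt{\log N}}$.} Apply Lemma \ref{grow} on $[s_j,s_{j+1}]$ with
\[
L=e^{\ell_j},\qquad h=s_{j+1}-s_j,\qquad\theta=\frac{\ell_j+K_1}{2r_0h}.
\]
Then $\theta\le K\ell_j^2$ and $\theta^2h\le K\ell_j^3$, with $K$ independent of $j$ and of $\ell_0\ge1$. So the hypotheses of the lemma hold for all $j$ if $\ell_0$ is large. With \eqref{bad}, we obtain a constant $K_4$, independent of $\ell_0$, such that
\[
\PP_0(\Omega_{j+1})\ge2e^{-K_4\ell_j^3}\,\PP_0(\Omega_j)-\exp(-e^{\beta\ell_j})-\pi_N/c .
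\]
Fix $\ell_0$ so large that $\exp(-e^{\beta\ell})\le\frac12e^{-2K_4\ell^3}$ for $\ell\ge\ell_0$, and $e^{-K_4\ell_0^3}\le\kappa/24$. For large $N$ we also have $\pi_N/c\le\frac12e^{-2K_4\ell^3}$ for $\ell\le\sqrt{\log N}$. By induction, $\PP_0(\Omega_j)\ge e^{-K_4\ell_j^3}$ up to and including the first index $j^*$ with $\ell_{j^*}>\sqrt{\log N}$. In particular,
\[
\PP_0(\Omega_{j^*})\ge\exp\{-8K_4(\log N)^{3/2}\}.
\]

{\em Step 3: reaching the level $N^{2+2\delta}$.} Start from $\Omega_{j^*}$. For $i=1,\dots,k$, use Lemma \ref{enter} to enter the $i$th cone at time $a_i$. Then use Lemma \ref{grow} on $[a_i,b_i]$ with
\[
\theta_i=(1+\delta)r_i\sigma_1^{-2}\log N .
\]
Lemma \ref{enter} applies with $\bar s=b_{i-1}$, because the preceding cone condition bounds $|X|^2/\Psi$ from below. The constants in these $2k$ steps do not depend on $N$.

All levels used are at least $e^{\sqrt{\log N}}/K$. So the hypotheses of Lemma \ref{grow} hold for large $N$, and each error \eqref{bad} is $O(\pi_N)$. Moreover,
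\[
\sum_{i=1}^k2r_i\theta_i(b_i-a_i)=2(1+\delta)\log N,\qquad
\sum_{i=1}^k\frac{\theta_i^2(b_i-a_i)}2=\frac{(1+\delta)^2(\log N)^2}{2\sigma_1^2}.
\]
It follows that, for large $N$,
\[
\PP\big(\tau\le a_0/2,\ \Psi(b_k)\ge N^{2+2\delta}\big)
\ge\exp\Big\{-\Big(\frac{(1+\delta)^2}{2\sigma_1^2}+o(1)\Big)(\log N)^2\Big\}-O(\pi_N)\ge2\pi_N .
\]
If this event holds and $\En(0,T)\le N^2$, then $X$ agrees with the state of $u^N$ and $|X(b_k)|^2\ge N^{2+2\delta}-N^2$. By \eqref{gauss}, this has probability at most $Ke^{-N^{2\delta}/K}\le\pi_N$. Hence $\PP(\En(0,T)>N^2)\ge\pi_N$.
\end{proof}

\subsection{Solution of Problem (R)}

We can now state the main result. We use the conventions $\log0=-\infty$ and $-1/0=-\infty$.

\begin{theorem}\label{main}
{\rm (i)} Under (A1) and (A2), for every $x\in\R^n$,
\[
\limsup_{N\to\infty}\frac{\log(V_N-V)}{(\log N)^2}\le-\frac1{2\sigma^2}.
\]
{\rm (ii)} Under (A1)--(A5), if $x\ne0$ and $\sigma>0$, then
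\[
V_N-V=\exp\Big\{-\frac{1+o(1)}{2\sigma^2}(\log N)^2\Big\}.
\]
In particular, $V_N>V$ for every $N$. The level $N(\epsilon)=\inf\{N:V_N\le V+\epsilon\}$ satisfies $\log N(\epsilon)\sim\sigma\sqrt{2\log(1/\epsilon)}$ as $\epsilon\to0$. If $d\le n$, the conditions of {\rm(ii)} on the coefficients hold for all data satisfying (A1) outside a proper algebraic set.
\end{theorem}

\begin{proof}
Apply Proposition \ref{upper} and \eqref{stop} to an $\epsilon$-optimal control, and let $\epsilon\to0$. For $\sigma'>\sigma$, $\delta\in(0,1)$ and large $N$, this gives
\[
V_N-V\le K_\delta N^2\exp\Big\{-\frac{(1-\delta)(\log N)^2}{2\sigma'^2}\Big\},
\]
which proves (i). For (ii), let $u$ have energy at most $N^2$, and apply Proposition \ref{lower} with $\epsilon=J(u)-V$. It gives $V_N-V\ge\pi_N$ for each $\sigma'\in(0,\sigma)$ and all large $N$. The remaining assertions follow from the monotonicity of $V_N$ and from Proposition \ref{generic}.
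\end{proof}

\begin{remark}\rm
Propositions \ref{upper} and \ref{lower} allow $\epsilon=0$. So under the conditions of (ii), an optimal control, if one exists, satisfies
\[
\log\PP(\En(0,T)>N^2)\sim-\frac{(\log N)^2}{2\sigma^2}.
\]
Its energy has moments of every order but no exponential moment.
\end{remark}

\begin{remark}\rm
For $n=d=1$, part (ii) applies whenever $B,C,H,x$ are nonzero and $G>0$, with $\rho=|BC|P/(R+C^2P)$. For example, let $A=0$, $B=C=R=G_1=1$ and $G=\frac12$. Then $P\equiv1$, and
\[
V_N-V=\exp\{-(2/T+o(1))(\log N)^2\}\qquad\text{for all }H\ne0,\ x\ne0 .
\]
If $H=0$, then $Y$ is independent of $W$. Conditioning on $Y$ reduces the problem to minimizing a coercive quadratic functional of a deterministic control, so $V_N=V$ for large $N$. Thus an arbitrarily weak sensor makes every energy bound costly, and a stronger sensor does not change the exponent.
\end{remark}

\section{Conclusion}\label{s5}

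We have bounded the loss caused by the energy restriction of \cite{SWXX} for all observable time-invariant systems. We have also found its exact logarithmic rate for generic data with $d\le n$ and $x\neq0$. The rate is computed from the Riccati equation of the fully observed problem, although the partially observed problem itself is not solved. The reason is that a high energy bound matters only on paths where the state becomes large, and on those paths the sensor noise is negligible.

Several cases remain open. When $\sigma=0$, we show only that the loss is $O(\exp\{-c(\log N)^2\})$ for every $c>0$. The lower bound does not cover noiseless inputs, because Lemma \ref{exit} uses (A3). Time-dependent coefficients would require substitutes for the analyticity arguments. Finally, the sensor can affect only the lower order terms of $\log(V_N-V)$ in the setting of Theorem \ref{main}(ii), and we have not determined these terms.

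\end{document}
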